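\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}

\begin{document}

\title{The Price of Instance Optimality in Sample-Path Policy Search for Noisy Reach-Avoid Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many sample paths are needed to find, in a finite class $\Pi$ of proper policies, one that maximizes to within $\epsilon$ the probability of reaching a goal before an unsafe state. We assume that a best policy retains a failure probability of at least $\eta$ after every decision. We give a single algorithm that competes, on each such system, with the best learner designed for that system. The competitor may restart its simulator from any point it has visited and pays only for the failures it observes. It must attain accuracy $\eta\epsilon/128$ on all history-dependent systems, or only on all Markov systems if the given one is Markov with atomless transitions. If it needs $k$ failures, our algorithm needs $\tilde O\big((k+\frac1{\eta\epsilon})\frac{\log|\Pi|}{\eta\epsilon}\big)$ paths from the initial state. The overhead does not depend on the number of states, the number of actions, or the path length. Up to logarithmic factors, no algorithm that restarts only from the initial state has a smaller worst-case multiplier of $k$. Neither the noise assumption nor the accuracy gap can be dropped. The computation per path is linear in $|\Pi|$.
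\end{abstract}

\begin{keywords}
Markov Decision Processes, reachability, policy search, actor-critic methods, instance optimality.
\end{keywords}

\section{Introduction}

Many control tasks for a noisy robot amount to reaching a goal while avoiding unsafe states. When the model is too large to construct, one can fix a class of policies and search it by simulation. Moazzez Estanjini et al.\ \cite{source} follow this approach. They restart the system after each failure, at unit cost, and tune a Boltzmann policy with few parameters by an actor-critic method in the style of \cite{KT}. Their convergence statement concerns stationary points. It leaves open how much simulation is needed to find the best policy in the class, and whether a general-purpose method can come close to that amount on the system at hand.

Worst-case answers are available. Trajectory trees and importance sampling need a number of samples that is independent of the state space but exponential in the horizon \cite{KMN}. Minimax bounds for a given policy class appear in \cite{Jia,minimax}. Other upper bounds improve when the policies generate overlapping distributions of paths \cite{MS,Papini,Eldowa}. These results do not compare the cost on a given system with the least cost possible on that system.

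Such a comparison is called \emph{instance optimality}. For one-step problems, Li et al.\ \cite{Li} match an instance lower bound for exact identification up to $\log|\Pi|$ and further logarithms, given offline samples of the contexts. For several steps, there are instance-dependent bounds that involve the number of states \cite{WSJ}, and instance-optimal regret bounds whose lower-order terms depend on the model class \cite{WF}. Wang \cite{Wang} obtains the optimal asymptotic rate for certifying one given policy from history-dependent logs.

In this paper we prove, under a noise assumption, a finite-sample comparison for an arbitrary finite policy class. It has no dependence on the horizon or the state space, even in lower-order terms. To our knowledge it is the first such result for multi-step problems. There are three parts.

\begin{enumerate}
\item Every learner that is correct on all history-dependent systems yields a \emph{certificate}, which is a measure on failing paths (Lemma~\ref{L:conv}).
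\item One algorithm finds an $\epsilon$-optimal policy with a number of paths at most $\tilde O(\log|\Pi|/(\eta\epsilon))$ times the least mass of a certificate of tolerance $\eta\epsilon/64$. It is given neither the certificate nor its mass (Theorem~\ref{T:main}).
\item For algorithms that restart only from the initial state, this factor is optimal in $\log|\Pi|$, $\eta$ and $\epsilon$ jointly, up to logarithms (Theorem~\ref{T:lower}).
\end{enumerate}

The competitor in the first part may branch its simulation at any visited point. Under our assumptions, the results therefore also bound, instance by instance, what can be gained by such branching.

Several ingredients are known. Our actor is a version of EXP4 \cite{Auer}, which \cite{Eldowa} analyzes for policies over a common outcome space. Our critic uses the logarithmically smoothed importance weights of \cite{Sakhi}, which are related to implicit exploration \cite{Neu,GNP}. The certificate is analogous to the covering programs of \cite{GL} and to randomized certificate complexity \cite{Aaronson}. The extension to Markov competitors combines sparse sampling trees \cite{sparse} with the birthday argument familiar from rich-observation lower bounds \cite{KAL}. The new steps are to show that the actor matches every certificate (Lemma~\ref{L:actor}), and that noise turns an upper bound on the optimal value into a policy that nearly attains it (Lemma~\ref{L:success}).

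Sec.~\ref{S:form} defines the problem and Sec.~\ref{S:alg} gives the algorithm. Sec.~\ref{S:conv} converts learners into certificates. Sec.~\ref{S:case} contains an example and the lower bound, and Sec.~\ref{S:concl} concludes. The algorithm is analyzed in the Appendix.

\paragraph*{\bf Notation} We write $[m]=\{1,\ldots,m\}$, $\nu(s)=\int s\,d\nu$, and $\varphi(x)=x/(1+x)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. The symbol $\tilde O$ also hides logarithms of $1/(\eta\epsilon)$ and of the inverse error probability.

\section{Problem Formulation}\label{S:form}

Fix a standard Borel space of nonterminal states, an initial state $\bx_0$, a goal state $\bx_G$, an unsafe state $\bx_U$, and a finite set of actions for each time $t$. A history is $h_t=(\bx_0,u_0,\ldots,\bx_t)$. An \emph{environment} $M$ draws $\bx_{t+1}$ from a kernel $p(\cdot|h_t,u_t)$. It is a Markov Decision Process (MDP) if the kernel depends only on $(\bx_t,u_t)$. General kernels cover partial observation and coarse abstractions of continuous dynamics.

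An episode ends at $\bx_G$ (a success) or at $\bx_U$ (a failure). Let $\Omega_G$ and $\Omega_U$ be the corresponding sets of complete paths. A policy $\mu$ chooses $u_t$ with probability $\mu(u_t|h_t)$. We are given a finite class $\Pi$ of policies.

\begin{ass}\label{A:proper}
Every $\mu\in\Pi$ is proper: its episodes end with probability one.
\end{ass}

All environments below are understood to satisfy this assumption. Let $P_\mu$ be the law of the path under $\mu$, and put
\[
R(\mu)=P_\mu(\Omega_G),\qquad F(\mu)=1-R(\mu).
\]
Let $R^*=\max_{\mu\in\Pi}R(\mu)$ and $F^*=1-R^*$. A policy in $\Pi$ is \emph{$\epsilon$-optimal} if $R(\mu)\ge R^*-\epsilon$. Our noise assumption says that no decision makes success certain.

\begin{ass}\label{A:noise}
For some optimal $\mu^*\in\Pi$, almost surely at every time $t$ at which an action is taken,
\[
P_{\mu^*}(\Omega_U\mid h_t,u_t)\ge\eta .
\]
\end{ass}

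This holds, for instance, if the last maneuver into the goal fails with probability at least $\eta$.

We now define the benchmark. A \emph{learner} is a randomized algorithm that calls a simulator and then returns a member of $\Pi$. Each call supplies an action together with $(\bx_0)$ or any nonterminal history generated earlier, and receives a fresh next state. A learner is \emph{episodic} if every call either continues the latest history or starts a new episode at $\bx_0$. It is \emph{$\gamma$-correct} if, in every environment, it returns a $\gamma$-optimal policy with probability at least $3/4$.

Let $\OPT_\gamma(M)$ be the least $k$ such that some $\gamma$-correct learner, run on $M$, stops after at most $k$ observed failures with probability at least $3/4$. Only failures are charged, as in the shortest path formulation of \cite{source}. The minimizing learner may be designed with full knowledge of $M$.

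Finally, call a finite measure $\nu$ on $\Omega_U$ a \emph{$\delta$-certificate} if, for every measurable $s:\Omega_U\to[0,1]$ and every $\mu\in\Pi$,
\begin{equation}\label{E:cert}
\nu(s)\le1\quad\Longrightarrow\quad R(\mu)+P_\mu(s)\le R^*+\delta .
\end{equation}
Here $s$ is extended by zero to $\Omega_G$. One may think of $s$ as a way of turning failures into successes. Condition \eqref{E:cert} says that a change too small for $\nu$ to detect cannot create a much better policy. Let $N_\delta$ be the infimum of the masses of $\delta$-certificates. The restriction of $\sum_\mu P_\mu/\delta$ to $\Omega_U$ is a certificate, so
\begin{equation}\label{E:trivial}
N_\delta\le|\Pi|/\delta .
\end{equation}

\section{Actor-Critic Algorithm Using Importance Weights}\label{S:alg}

\subsection{The Algorithm}

The actor keeps a distribution $\rho_k$ on $\Pi$. The critic estimates the failure and success probabilities of every policy, with different amounts of smoothing. Both are updated after each episode.

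For a path $\omega$, let $\mu(\omega)=\prod_t\mu(u_t|h_t)$. This number can be computed without knowing the environment. The inputs are $\epsilon,\eta,\zeta\in(0,1)$. Set
\[
\delta=\eta\epsilon/64,\qquad a=\eta/2,\qquad J=\lceil\log_2(1/\delta)\rceil .
\]
The following is carried out in stages $\ell=1,2,\ldots$

\medskip
\noindent{\bf Initialization:} Let $\rho_1$ be uniform, let $f_0=r_0=0$, and set
\[
\lambda=2^{-\ell},\quad \beta=\frac{\zeta}{4\ell(\ell+1)},\quad
T=\Big\lceil\frac{\ln(|\Pi|/\beta)}{\lambda\delta}\Big\rceil .
\]
For $k=1,\ldots,T$, draw a policy from $\rho_k$, run it for one episode to obtain $\omega_k$, and make the following updates for all $\mu\in\Pi$.

\medskip
\noindent{\bf Critic:}
\begin{align*}
w_k(\mu)&=\frac{\mu(\omega_k)}{\sum_{\tilde\mu}\rho_k(\tilde\mu)\tilde\mu(\omega_k)},\\
f_k(\mu)&=f_{k-1}(\mu)+\one\{\omega_k\in\Omega_U\}\ln(1+\lambda w_k(\mu)),\\
r_k(\mu)&=r_{k-1}(\mu)+\one\{\omega_k\in\Omega_G\}\ln(1+a\lambda w_k(\mu)).
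\end{align*}

\noindent{\bf Actor:}
\[
\rho_{k+1}(\mu)\propto\exp(-f_k(\mu)).
\]

\noindent{\bf Stopping test:} After $T$ episodes put $\hat F=f_T/(\lambda T)$ and $\hat R=r_T/(a\lambda T)$. Let $\hat\mu$ maximize $\hat R$, and set
\[
\underline R=\hat R(\hat\mu)-\delta/a,\qquad
\overline R=1-\min_\mu\hat F(\mu)+\delta .
\]
If $\overline R-\underline R\le\epsilon$, return $\hat\mu$. Otherwise begin the next stage.

\subsection{Performance}

The next theorem is the main result. It is proved in the {\bf Appendix}.

\begin{thm}\label{T:main}
Under Assumptions~\ref{A:proper} and~\ref{A:noise}, with probability at least $1-\zeta$ the algorithm stops with
\begin{equation}\label{E:sound}
\underline R\le R(\hat\mu)\le R^*\le\underline R+\epsilon
\end{equation}
after a number of episodes that is
\begin{equation}\label{E:mainN}
O\Big((1+N_\delta)\,\frac{J^2\ln(|\Pi|J/\zeta)}{\delta}\Big),
\end{equation}
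and hence
\begin{equation}\label{E:main}
O\Big(\Big(\OPT_{\delta/2}(M)+\frac1\delta\Big)\frac{J^2\ln(|\Pi|J/\zeta)}{\delta}\Big).
\end{equation}
If $M$ is an MDP whose transition laws have no atoms at nonterminal states, then \eqref{E:main} remains true when the learners defining $\OPT$ need only be correct on MDPs. Without Assumption~\ref{A:noise}, the probability of stopping with \eqref{E:sound} false is still at most $\zeta$.
\end{thm}

Any environment can be made to satisfy Assumption~\ref{A:noise} with $\eta=1/2$, by recording each success as a failure with probability $1/2$. This halves every $R(\mu)$, so running the algorithm with accuracy $\epsilon/2$ solves the original problem. The benchmark in \eqref{E:main} is then that of the modified environment.

The theorem also gives a global guarantee for Boltzmann policies
\[
\mu_{\btheta}(u|h)\propto\exp(\btheta'\bpsi(h,u)),\qquad \btheta\in[-B,B]^n,
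\]
with known features satisfying $\|\bpsi\|_1\le1$.

\begin{cor}\label{C:boltz}
Suppose that in $M$ every $\mu_{\btheta}$ has expected episode length at most $H$ and satisfies the inequality of Assumption~\ref{A:noise}. Run the algorithm on a grid of mesh $\delta/(3H)$. With probability at least $1-\zeta$, it returns a policy that is $2\epsilon$-optimal in the whole Boltzmann class after
\[
\tilde O\Big(\Big(\OPT_{\delta/3}(M)+\frac1\delta\Big)\frac{n\ln(2+BH)}{\delta}\Big)
\]
episodes. Here $\OPT$ refers to the whole class and to learners correct in every environment.
\end{cor}

\begin{proof}
Changing $\btheta$ by $\xi$ in the maximum norm changes each action distribution by at most $\xi$ in total variation. Coupling two episodes until their actions differ shows that $R$ changes by at most $H\xi$. Passing to the grid thus loses at most $\delta/3$. Lemma~\ref{L:conv}(a) below gives a $(2\delta/3)$-certificate for the whole class, and this is a $\delta$-certificate for the grid. The grid has at most $(2+6BH/\delta)^n$ points. Now apply \eqref{E:mainN}.
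\end{proof}

\section{Learners and their Conversion into Certificates}\label{S:conv}

\begin{lemma}\label{L:conv}
Suppose a learner, run on $M$, stops after at most $k$ observed failures with probability at least $3/4$. Then
\[
N_{2\gamma}\le4(k+1/\gamma)
\]
in each of the following cases.

(a) The learner is $\gamma$-correct. Here $\Pi$ may also be the Boltzmann class above.

(b) The class $\Pi$ is finite, $M$ is an MDP whose transition laws have no atoms at nonterminal states, and the learner is $\gamma$-correct on all MDPs.
\end{lemma}

\begin{proof}
Run the learner on $M$. Let $A$ be the event that it stops after at most $k$ failures, and let $\tilde\mu$ be its output. Let $\nu_1$ be the expected counting measure of the first $k$ failing paths that it sees, or of all of them if there are fewer. Let $\nu_2$ be the restriction of $\E[\one_AP_{\tilde\mu}]$ to $\Omega_U$. The measure
\[
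\nu=4(\nu_1+\nu_2/\gamma)
\]
has mass at most $4(k+1/\gamma)$. We show that it is a $2\gamma$-certificate.

Fix $s$ with $\nu(s)\le1$. Let $M_s$ behave like $M$, except that on completing a failing path $\omega$ it replaces $\bx_U$ by $\bx_G$ with probability $s(\omega)$. Its success probabilities are $R_s(\mu)=R(\mu)+P_\mu(s)$.

Couple the runs on $M$ and $M_s$ until the first replacement. The probability that $A$ occurs and the runs differ is at most $\nu_1(s)$. By Markov's inequality, the probability that $A$ occurs and $P_{\tilde\mu}(s)>\gamma$ is at most $\nu_2(s)/\gamma$. These two bounds sum to at most $1/4$. Hence, with probability at least $1/2$, the run on $M_s$ stops with
\begin{equation}\label{E:output}
R_s(\tilde\mu)\le R^*+\gamma .
\end{equation}

(a) The output on $M_s$ is $\gamma$-optimal with probability at least $3/4$. This event intersects \eqref{E:output}, so $R_s(\mu)\le R^*+2\gamma$ for all $\mu\in\Pi$.

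(b) We replace $M_s$ by a random MDP $\widetilde M$. Starting from $\bx_0$, draw recursively, for each nonterminal node and each action, $Z$ independent successors from the kernel of $M_s$. In $\widetilde M$, a transition picks one of these $Z$ successors uniformly. States outside this countable tree lead to $\bx_U$. Since there are no atoms, all nonterminal states in the tree are almost surely distinct. Thus $\widetilde M$ is an MDP.

Averaged over the tree, a single episode has the same law as in $M_s$. So $\widetilde M$ almost surely satisfies Assumption~\ref{A:proper}, and its success probability $\widetilde R(\mu)$ has mean $R_s(\mu)$. For each first action, the success probability is an average of $Z$ independent variables in $[0,1]$. Hence $\widetilde R(\mu)$ has variance at most $1/Z$, and
\begin{equation}\label{E:tree}
\max_\mu|\widetilde R(\mu)-R_s(\mu)|\le Z^{-1/4}
\end{equation}
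with probability at least $1-|\Pi|Z^{-1/2}$.

Choose $n_0$ so that, on $M_s$, the learner stops with \eqref{E:output} within $n_0$ calls with probability at least $0.4$. A call to $\widetilde M$ reveals a fresh sample from $M_s$ unless it repeats an earlier node, action and successor index. The same event therefore has probability at least $0.4-n_0^2/Z$ on $\widetilde M$. For large $Z$, it occurs with positive probability together with \eqref{E:tree} and with $\gamma$-optimality of the output in $\widetilde M$. This gives
\[
\max_\mu R_s(\mu)\le R^*+2\gamma+2Z^{-1/4}.
\]
Let $Z\to\infty$.
\end{proof}

We make no comparison with learners that exploit repeated visits to the states of a discrete MDP. In that setting, simulator access can give a superpolynomial advantage over episodic access \cite{Jia}.

\section{Case Studies}\label{S:case}

\subsection{A corridor with shared failures}

A robot makes $H$ binary choices, and $\Pi$ consists of all $2^H$ fixed sequences of choices. One sequence is correct and succeeds with probability $1/2$. The first wrong choice causes an immediate crash with probability $3/4$. Otherwise the robot continues, with no sign of its error, and fails at the end. Assumption~\ref{A:noise} holds with $\eta=1/2$.

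Each policy has a path of probability at least $1/4$ that no other policy generates. The expected size of a trajectory tree \cite{KMN} and the overlap measures of \cite{MS,Eldowa} are therefore $\Omega(2^H)$.

Now put mass $4$ on each of the $H$ crash paths, and mass $1/(2\delta)$ on the failing path of the correct sequence. If $\nu(s)\le1$, a wrong sequence has $R(\mu)+P_\mu(s)\le\frac14+\frac34\cdot\frac14<\frac12$, and the correct one gains at most $\delta$. Thus $N_\delta\le4H+1/(2\delta)$. The algorithm uses $\tilde O(H^2/\epsilon+H/\epsilon^2)$ episodes, without being told of this structure.

\subsection{The overhead cannot be improved}

\begin{thm}\label{T:lower}
Let $b=1/\eta\ge2$, $1/(8\epsilon)$, $d$, and $L\ge\max\{b,4\}$ be positive integers. There are a class with $|\Pi|=(bL)^d$ and a family of environments with episodes of at most four steps, satisfying Assumptions~\ref{A:proper} and~\ref{A:noise}, with the following properties.

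(a) If an episodic learner returns an $\epsilon$-optimal policy within $T$ episodes with probability at least $3/4$ on every member, then $T>dL/(64\eta\epsilon)$.

(b) For every member $M$ and every $\gamma\in(0,1)$,
\[
\OPT_\gamma(M)=O(d/\gamma^2+L\eta\epsilon/\gamma).
\]
If $\gamma\ge16\eta\epsilon$, then $\OPT_\gamma(M)=O(d/\gamma^2)$. Both bounds are attained by episodic learners, even if every episode is charged.
\end{thm}

To compare with \eqref{E:main}, take $\gamma=\delta/2$ and $L=\lceil d/\gamma^2\rceil$. Then $\OPT_{\delta/2}+1/\delta=O(L)$. For any episodic algorithm, the factor multiplying this quantity must therefore be
\[
\Omega\Big(\frac{d}{\eta\epsilon}\Big)
=\Omega\Big(\frac{\ln|\Pi|}{\eta\epsilon\,\ln(d/(\eta\epsilon))}\Big).
\]

Next take $d=1$ and $\gamma\ge16\eta\epsilon$. Then $\OPT_\gamma$ stays bounded as $L$ grows, while (a) requires more than $|\Pi|/(64\epsilon)$ episodes. So the accuracy $\eta\epsilon/128$ in \eqref{E:main} cannot be replaced by $16\eta\epsilon$. Taking $\eta$ small shows that, without Assumption~\ref{A:noise}, no accuracy $\gamma$ depending only on $\epsilon$ would do.

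\begin{proof}
Let $m=b/(8\epsilon)$ and $Z=(dmL)^2$. The first step has a single action and reveals a uniform pair $(z,c)\in[Z]\times[d]$. We call $c$ the context. The next three actions are $v\in[m]$, $g\in[L]$ and $j\in[b]$, and any later step has a single action. A policy in $\Pi$ draws $v$ uniformly and plays a fixed pair $(g(c),j(c))$ for each context.

A member of the family is specified by a key $(g^*(c),j^*(c))$ for each $c$ and a permutation $\sigma_z$ of $[m]$ for each $z$. The state stays at $(z,c)$ until the episode ends. Put $i=\sigma_z(v)$.
\begin{itemize}
\item If $i>b$, the episode fails right after $v$.
\item If $i=1$, it ends after $g$. It succeeds with probability $1-\eta$ if $g=g^*(c)$, and fails otherwise.
\item If $2\le i\le b$, it ends after $j$. It succeeds with probability $1-\eta$ if $(g,j)$ is the key, and fails otherwise.
\end{itemize}
Both assumptions hold. The policy $\mu^*$ that plays the keys is optimal. In each context it succeeds with probability $(b-1)/m\ge4\epsilon$, while a wrong $g$ never succeeds. An $\epsilon$-optimal policy therefore has the right $g$ in at least $3/4$ of the contexts.

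(a) Suppose $T\le dmL/8=dL/(64\eta\epsilon)$. Stop the learner after $T$ episodes, and draw the keys and permutations uniformly and independently. For some context $c$, the output has the right $g$ with probability at least $9/16$.

Compare with the null environment in which episodes of context $c$ end at the same times but always fail. The null run is independent of the key at $c$, so its output has the right $g$ with probability at most $1/L$. The two runs can be coupled to agree unless an episode of the null run has context $c$ and either $i=1$ with the right $g$, or $2\le i\le b$ with the right pair.

Some $z$ repeats with probability at most $T^2/Z\le1/64$. For a new $z$, the index $i$ is uniform whatever $v$ is chosen. The runs thus differ with probability at most
\[
\frac1{64}+\frac Td\Big(\frac1{mL}+\frac{b-1}{m\,bL}\Big)\le\frac1{64}+\frac14 .
\]
Since $\frac1L+\frac1{64}+\frac14<\frac9{16}$, this is a contradiction.

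(b) Fix $M$. The learner performs two tests and returns $\mu^*$ if both pass. Otherwise it evaluates every policy separately and returns a $\gamma$-optimal one with probability at least $0.9$.

The first test runs $\mu^*$ for $O(d/\gamma^2)$ episodes and records $(c,I,Y)$. Here $Y$ indicates success, and $I$ indicates that $i>b$ but the episode did not fail right after $v$. An episode that ends at the first step is given $c=I=0$. In any environment, the empirical law of this triple is within $\gamma/16$ of its true law in $\ell_1$ with probability at least $0.9$. The test passes if the empirical law is within $\gamma/16$ of the law under $M$.

The second test uses \emph{probes}. In context $c$, a probe either selects $v$ with $i=1$ and plays some $g\ne g^*(c)$, or selects $v$ with $i=2$ and plays $g^*(c)$ and some $j\ne j^*(c)$. There are at most $2L$ probes. A probe is \emph{anomalous} if the episode has not failed by the transition following its last prescribed action. The test runs $\lceil12L/(\gamma m)\rceil$ episodes with uniformly chosen probes, and passes if none is anomalous.

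On $M$, both tests pass with probability at least $0.9$, at the stated cost. It remains to check correctness in an arbitrary environment $M'$, whose quantities we mark with a prime. Let $\tau$ be its anomaly probability. If its law of $(c,I,Y)$ is more than $\gamma/8$ from that of $M$, or if $\tau>\gamma m/(4L)$, then the tests both pass with probability at most $0.1$.

Suppose neither holds. Fix $\mu\in\Pi$ and let $D$ be the set of contexts in which it differs from $\mu^*$. For $c\in D$, there is an index $i_c\in\{1,2\}$ on which $\mu$ follows a probe. A success of $\mu$ with $c\in D$ requires $i\in[b]\setminus\{i_c\}$, or $I=1$, or an anomaly with $i=i_c$. The last event has probability at most $2L\tau/m\le\gamma/2$. The law of $(c,I)$ is the same for all policies in $\Pi$. Hence
\begin{align*}
R'(\mu)-R'(\mu^*)\le{}&\tfrac{b-1}{m}P'_{\mu^*}(c\in D)+P'_{\mu^*}(I=1)\\
&-P'_{\mu^*}(c\in D,\,Y=1)+\gamma/2 .
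\end{align*}
The first three terms sum to zero under $M$, so they sum to at most $3\gamma/8$ under $M'$. Thus $\mu^*$ is $\gamma$-optimal in $M'$. In all cases the learner errs with probability at most $0.2$.

If $\gamma\ge16\eta\epsilon=2/m$, the event $i=i_c$ itself has probability at most $\gamma/2$, and the second test can be omitted.
\end{proof}

\section{Conclusion}\label{S:concl}

For a finite class of proper policies under Assumption~\ref{A:noise}, one episodic algorithm competes with every learner that is correct to accuracy $\eta\epsilon/128$ in all environments. Apart from an additive $1/(\eta\epsilon)$ in the benchmark, the price is a factor $\log|\Pi|/(\eta\epsilon)$ up to logarithms, and no episodic algorithm can avoid it. The result concerns simulation effort. The algorithm updates every policy after each episode, so its computation per simulated step is polynomial for Boltzmann classes only when the number of parameters is fixed. Whether the same guarantee can be obtained with few calls to an optimization oracle for $\Pi$ remains open.

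\section*{Appendix: Analysis of the Algorithm}

We analyze one stage, with parameters $\lambda,\beta,T$. Recall that $\lambda T\delta\ge\ln(|\Pi|/\beta)$. Let $\E_k$ denote expectation given the first $k-1$ episodes of the stage. Conditionally on those episodes, $\omega_k$ has law $\bar P=\sum_\mu\rho_k(\mu)P_\mu$. Since $\rho_k$ has full support and the transition kernels cancel,
\begin{equation}\label{E:ratio}
w_k(\mu)=\frac{dP_\mu}{d\bar P}(\omega_k),\qquad \sum_\mu\rho_k(\mu)w_k(\mu)=1 .
\end{equation}

\begin{lemma}[Critic]\label{L:critic}
With probability at least $1-2\beta$, all $\mu\in\Pi$ satisfy $\hat F(\mu)\le F(\mu)+\delta$ and $\hat R(\mu)\le R(\mu)+\delta/a$.
\end{lemma}

\begin{proof}
By \eqref{E:ratio},
\[
\E_k\,e^{f_k(\mu)-f_{k-1}(\mu)}=1+\lambda F(\mu)\le e^{\lambda F(\mu)}.
\]
Thus $\E\exp(\lambda T(\hat F(\mu)-F(\mu)))\le1$. In the same way, $\E\exp(a\lambda T(\hat R(\mu)-R(\mu)))\le1$. By Markov's inequality, each of the $2|\Pi|$ bounds fails with probability at most $e^{-\lambda T\delta}\le\beta/|\Pi|$.
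\end{proof}

The critic may greatly underestimate the failure probability of a bad policy. The next lemma shows that no estimate falls much below $F^*$. It does not use Assumption~\ref{A:noise}.

\begin{lemma}[Actor]\label{L:actor}
Let $N=1+N_\delta$. If $\lambda\le1/(2J^2N)$, then $\min_\mu\hat F(\mu)\ge F^*-5\delta$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Since $\hat F\ge0$, we may assume $F^*>5\delta$. Fix a $\delta$-certificate $\nu$ of mass at most $N$. We identify measures with their densities with respect to $\nu+\sum_\mu P_\mu$. All integrals are over $\Omega_U$.

\emph{Step 1: a dual form of the certificate.} Fix $\mu$, and let $K=K_\mu$ be the least nonnegative number with $\nu(\{P_\mu>K\nu\})\le1$. Let $s$ be one on $\{P_\mu>K\nu\}$ and zero on $\{P_\mu<K\nu\}$. On the set of equality, take $s=0$ if $K=0$. If $K>0$, then $\nu(\{P_\mu\ge K\nu\})\ge1$, and we take the constant value that makes $\nu(s)=1$. In both cases $\nu(s)\le1$ and
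\begin{align*}
P_\mu(s)&=K+\int(P_\mu-K\nu)_+\\
&=K+F(\mu)-\int\min(P_\mu,K\nu).
\end{align*}
In particular $K\le1$. By \eqref{E:cert}, $P_\mu(s)\le F(\mu)-F^*+\delta$. Therefore
\begin{equation}\label{E:dual}
\int\min(P_\mu,K_\mu\nu)\ge F^*-\delta+K_\mu .
\end{equation}
For an optimal $\mu$ the left side is at most $F^*$, so $K_\mu\le\delta$. The left side is also at most $K_\mu N$. It follows that
\begin{equation}\label{E:FN}
F^*-\delta\le\delta N .
\end{equation}

Let $\kappa_j=2^j\delta$ for $j\in[J]$, so that $\kappa_J\ge1$. Place $\mu$ in the group $\Pi_j$ with the least $j$ such that $K_\mu\le\kappa_j$, and discard empty groups. Then $K_\mu\ge\kappa_j/2-\delta$, and \eqref{E:dual} gives
\begin{equation}\label{E:group}
\int\min(P_\mu,\kappa_j\nu)\ge F^*-2\delta+\kappa_j/2,\qquad\mu\in\Pi_j .
\end{equation}
The groups are used only in the analysis.

\emph{Step 2: a group with a large share loses weight.} Let $W_{k,j}=\sum_{\mu\in\Pi_j}e^{-f_k(\mu)}$. Fix $k$ and write $\rho=\rho_k$. Then $W_{k,j}=W_{k-1,j}(1-D_j)$, where
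\[
D_j=\one\{\omega_k\in\Omega_U\}\sum_{\mu\in\Pi_j}\frac{\rho(\mu)}{\rho(\Pi_j)}\,\varphi(\lambda w_k(\mu))\in[0,1].
\]
Call group $j$ \emph{heavy} if $\rho(\Pi_j)\ge1/(2J)$. For a heavy group, \eqref{E:ratio} gives
\begin{equation}\label{E:Dbound}
D_j\le\lambda/\rho(\Pi_j)\le2J\lambda .
\end{equation}

For $\mu\in\Pi_j$ put $y=\min(P_\mu,\kappa_j\nu)$. On $\{\bar P>0\}$, outside of which $y=0$,
\[
\frac{\bar PP_\mu}{\bar P+\lambda P_\mu}\ge\frac{\bar Py}{\bar P+\lambda y}
\ge y-\frac{\lambda y^2}{\bar P}\ge y-\lambda\kappa_j\nu\,\frac{P_\mu}{\bar P}.
\]
The integral of the left side is $\lambda^{-1}\E_k[\varphi(\lambda w_k(\mu));\Omega_U]$. Integrate, and average over $\Pi_j$ with weights $\rho(\mu)/\rho(\Pi_j)$. Using \eqref{E:group} and $\sum_{\mu\in\Pi_j}\rho(\mu)P_\mu\le\bar P$, we obtain
\[
\E_kD_j\ge\lambda\Big(F^*-2\delta+\frac{\kappa_j}2-\frac{\lambda\kappa_jN}{\rho(\Pi_j)}\Big).
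\]
For a heavy group, $\lambda N/\rho(\Pi_j)\le1/J\le1/2$. Hence
\begin{equation}\label{E:drift}
\E_kD_j\ge\lambda(F^*-2\delta).
\end{equation}

\emph{Step 3: a potential dominated by heavy groups.} Let $q=2J$ and $\Phi_k=\sum_jW_{k,j}^q$. For a heavy group, \eqref{E:Dbound} gives $qD_j/2\le2J^2\lambda\le1/N$. Thus
\[
(1-D_j)^q\le1-qD_j+\tfrac12q^2D_j^2\le1-qD_j(1-1/N).
\]
By \eqref{E:drift} and \eqref{E:FN},
\[
\E_k(1-D_j)^q\le1-q\lambda(F^*-3\delta).
\]

The weights of the other groups do not increase. Each of them has less than half the weight of the largest group, whose share is at least $1/J$. Together they account for at most a fraction $J2^{-2J}\le\delta$ of $\Phi_{k-1}$. Consequently
\begin{align*}
\E_k\Phi_k&\le\Phi_{k-1}\big(1-q\lambda(F^*-3\delta)(1-\delta)\big)\\
&\le\Phi_{k-1}\,e^{-q\lambda(F^*-4\delta)} .
\end{align*}
Since $\Phi_0\le|\Pi|^q$, Markov's inequality shows that, with probability at least $1-\beta$, every $\mu$ satisfies
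\[
e^{-q\lambda T\hat F(\mu)}\le\Phi_T\le\beta^{-1}|\Pi|^qe^{-q\lambda T(F^*-4\delta)} .
\]
Take logarithms and use $\lambda T\delta\ge\ln(|\Pi|/\beta)$.
\end{proof}

Lemma~\ref{L:actor} makes the upper bound $\overline R$ accurate. We next show that a critic which has accounted for the failures of $\mu^*$ has also accounted for its successes.

\begin{lemma}\label{L:success}
Under Assumption~\ref{A:noise}, with probability at least $1-\beta$,
\[
a\big(R^*-\hat R(\mu^*)\big)\le4\big(F^*-\hat F(\mu^*)\big)+8\delta .
\]
\end{lemma}

\begin{proof}
Condition on the first $k-1$ episodes, and regard $w=w_k(\mu^*)$ as a function of the path. Let $\E^*$ denote expectation under $P_{\mu^*}$. Under this law the process
\[
Y_t=\sum_\mu\rho_k(\mu)\prod_{i\le t}\frac{\mu(u_i|h_i)}{\mu^*(u_i|h_i)},
\]
held constant after the last action, is a nonnegative supermartingale for the filtration generated by $(h_t,u_t)$. Its final value is $1/w$.

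Fix $z>0$ and let $\tau$ be the first time at which $Y_t<1/z$. The event $\{w>z\}$ implies $\tau<\infty$. Given the history and action at time $\tau$, the episode fails with probability at least $\eta=2a$. By optional stopping and Markov's inequality, the conditional probability of $\{w\le az\}$ is at most $azY_\tau\le a$. Therefore
\[
P_{\mu^*}(\Omega_U,\ w>az)\ge a\,P_{\mu^*}(aw>az).
\]
This holds for all $z>0$, and $\varphi$ is increasing with $\varphi(0)=0$. Integrating over levels gives
\begin{equation}\label{E:levels}
a\,\E^*\varphi(a\lambda w)\le\E^*[\varphi(\lambda w);\Omega_U].
\end{equation}

For $x\ge0$ we have
\begin{align*}
(1+x)^{1/2}&\le1+x/2-x\varphi(x)/8,\\
(1+x)^{-1/8}&\le1-x/8+x\varphi(x)/8 .
\end{align*}
For the first inequality, put $\xi=\sqrt{1+x}$. Then $1+x/2-\xi=(\xi-1)^2/2$, while $x\varphi(x)=(\xi-1)^2(1+1/\xi)^2\le4(\xi-1)^2$. For the second, use $(1-\varphi(x))^{1/8}\le1-\varphi(x)/8$ and $\varphi(x)=x-x\varphi(x)$.

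Let $X_k$ equal $(1+\lambda w)^{1/2}$ on a failure and $(1+a\lambda w)^{-1/8}$ on a success. The two inequalities and \eqref{E:ratio} give
\begin{align*}
\E_kX_k\le{}&1+\frac{\lambda F^*}2-\frac{a\lambda R^*}8\\
&+\frac\lambda8\Big(a\,\E^*[\varphi(a\lambda w);\Omega_G]-\E^*[\varphi(\lambda w);\Omega_U]\Big).
\end{align*}
The last term is nonpositive by \eqref{E:levels}. Also,
\[
\prod_{k\le T}X_k=\exp\big(\lambda T\hat F(\mu^*)/2-a\lambda T\hat R(\mu^*)/8\big).
\]
It follows that
\[
\E\exp\Big(\lambda T\Big[\frac{\hat F(\mu^*)-F^*}2+\frac{a(R^*-\hat R(\mu^*))}8\Big]\Big)\le1 .
\]
The expression in square brackets exceeds $\delta$ with probability at most $e^{-\lambda T\delta}\le\beta$.
\end{proof}

\subsection*{Proof of Theorem~\ref{T:main}}

For the analysis, let all stages be run, with independent samples. The conclusions of Lemma~\ref{L:critic} hold in every stage except with probability at most $\sum_\ell\zeta/(2\ell(\ell+1))=\zeta/2$. They imply
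\[
\underline R\le R(\hat\mu)\le R^*\le\overline R .
\]
So \eqref{E:sound} holds whenever the algorithm stops. This step does not use Assumption~\ref{A:noise}.

Let $\ell^*$ be the first stage with $2^{-\ell}\le1/(2J^2N)$. In that stage, the conclusions of Lemmas~\ref{L:actor} and~\ref{L:success} both hold except with probability at most $\zeta/4$. They give
\[
\overline R\le R^*+6\delta,\qquad \hat R(\mu^*)\ge R^*-28\delta/a .
\]
Hence $\underline R\ge R^*-29\delta/a$, and
\[
\overline R-\underline R\le6\delta+58\delta/\eta\le64\delta/\eta=\epsilon .
\]
The algorithm therefore stops by stage $\ell^*$.

Since $2^{\ell^*}<4J^2N$, the stages up to $\ell^*$ use
\[
O\big(J^2N\delta^{-1}\ln(|\Pi|\ell^*/\zeta)\big)
\]
episodes in total. By \eqref{E:trivial}, $\ell^*=O(J+\ln|\Pi|)$, which proves \eqref{E:mainN}. Lemma~\ref{L:conv} with $\gamma=\delta/2$ gives $N_\delta\le4\,\OPT_{\delta/2}(M)+8/\delta$ for each of the two benchmarks in the theorem. This proves \eqref{E:main}. \hfill$\blacksquare$

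\end{document}
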